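# Saddle Avoidance of an Anderson Accelerated Gradient Method With Restarting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson acceleration (AA) searches for zeros of the gradient, so on nonconvex problems it is usually guarded by a descent test on the objective. We show that such a test does not keep restarted AA away from saddle points. For every memory $m\ge2$, an open set of initial points can converge to a nondegenerate saddle although every accelerated step beats the gradient step. The missing information is the sign of the newest mixing coefficient. We prove that restarted AA with a descent test, a conditioning test, and this sign test converges from almost every initial point to a second-order stationary point. The result covers every coercive real analytic function with Lipschitz gradient, including those with degenerate or non-isolated saddles. It holds for all but countably many regularization weights, and without regularization under one further condition. The method uses no noise and no Hessian information, and it keeps the Chebyshev rate at nondegenerate minimizers.

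## 1. Introduction

We consider the problem
$$\min_{x\in\mathbb R^n} f(x)$$
for a smooth, possibly nonconvex function $f$. The gradient step and its residual are
$$g(x):=x+h(x),\qquad h(x):=-\tfrac1L\nabla f(x).$$

Anderson acceleration [3] with restarting (AA-R) works in cycles. A cycle starts at a point $x^0$ and sets $x^1=g(x^0)$. Write $h^i:=h(x^i)$ and
$$X_k:=[x^1-x^0,\dots,x^k-x^0],\qquad H_k:=[h^1-h^0,\dots,h^k-h^0].$$
For $k=1,\dots,m$, the cycle computes
$$\alpha^k=\operatorname*{argmin}_{\alpha\in\mathbb R^k}\ \|h^0+H_k\alpha\|^2+\omega\|h^0\|^4\|\alpha\|^2,\tag{1.1}$$
$$\hat x^k=x^0+X_k\alpha^k,\qquad \hat h^k=h^0+H_k\alpha^k,\qquad x^{k+1}=\hat x^k+\hat h^k.\tag{1.2}$$
The next cycle starts at $x^{m+1}$. The classical method has $\omega=0$, and $\omega>0$ gives a Tikhonov regularization in the spirit of [18].

Ouyang, Liu, and Milzarek [14] showed that, near a nondegenerate minimizer, an AA-R step decreases $f$ as much as a gradient step, up to a cubic error. This led them to a globalization based on function values, intended for nonconvex problems. Its global guarantee is $\nabla f(x^k)\to0$. Its fast local phase rests on two assumptions about the run: an accumulation point must have a positive definite Hessian, and the matrices $X_k$ must stay well conditioned.

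For gradient descent, limits with negative curvature are ruled out for almost every initial point [8]. Problem (1.1), however, only tries to make the gradient small, and it can cancel the unstable component that lets gradient descent escape. This raises the following question:

> *Can an Anderson accelerated gradient method keep the saddle avoidance of gradient descent, and is descent of the objective enough for this?*

We show that it can, and that descent is enough only for $m=1$.

### 1.1. Related Work and Literature

On linear problems, AA is essentially GMRES [21]. Local nonlinear results appear in [16, 19] and, for restarted variants, in [4, 14, 22]. Unguarded AA can fail even for strongly convex functions [10, 17]. Function value tests were used heuristically in [15] and analyzed in [14]. None of these results determines which stationary points of a nonconvex function can attract the method.

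Almost sure saddle avoidance is known for gradient descent and related schemes [8], and for momentum methods [13]. The proofs apply a center-stable manifold theorem to a smooth iteration map. Muşat and Boumal extend this approach to prescribed step size sequences [12] and to a line search whose step size eventually becomes constant [11]. They name algorithms with more complex conditional logic as an open direction. AA-R lies outside this framework. Its coefficients depend on the direction of the gradient and need not become constant, its cycle map is generally not differentiable at stationary points, and its safeguards are discontinuous. Zeng, Liu, Ouyang, and Milzarek [23] obtain saddle avoidance for a MINRES-based line search method that uses Hessian information.

We borrow two groups of ideas. First, Liu and Roosta [9] showed that the MINRES residuals certify positive curvature on the Krylov space. Our sign test is a Hessian-free form of their certificate. Second, restarted Krylov methods on quadratics are asymptotically two-periodic, as shown by Akaike [2] and Forsythe [6]; see [20] for GMRES and [7] for AA. The convergence of the even and odd restart polynomials is due to Zhuk; see [5, Section 1.3 and Lemma 2.1]. Colbrook, Stepaniants, and Townsend [5] prove that the residual directions themselves need not converge. They also show that the linearized two-restart map on spectral weights is unipotent [5, proof of Lemma 3.3]. We prove the versions of these facts that we need, without assuming convergence of directions.

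### 1.2. Contributions

- We prove that AA-R with a sign test converges to a second-order stationary point from almost every initial point (Theorem 3.2). Nothing is assumed about the run, and saddles may be degenerate or non-isolated. We know of no earlier saddle avoidance theorem for an Anderson scheme.
- At a nondegenerate minimizer, the sign test and a monotone descent test eventually always pass, and the Chebyshev rate holds. The conditioning assumption of [14] holds automatically unless convergence is superlinear (Theorem 3.3).
- For every $m\ge2$, the globalized method of [14] can converge to a nondegenerate saddle from an open set. The failure depends only on the Hessian at the saddle (Theorem 4.1).

### 1.3. Organization

Section 2 states the method and the assumptions. Section 3 proves convergence, states the main theorems, and derives them step by step. Section 4 constructs the attracting saddles. A perturbation estimate is proved in Appendix A.

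### 1.4. Notation

We set $\hat x^0=x^0$ and $\hat h^0=h^0$. The last entry $\alpha_k^k$ of $\alpha^k$ is the weight of the newest iterate. The map $x^0\mapsto x^{d+1}$ is denoted by $\Phi_d$. Its domain $\Omega_d$ is the open set on which (1.1) has a unique solution for all $k\le d$. In particular, $\Phi_0=g$.

We write $\sigma_{\min}(H)=\min_{\|\alpha\|=1}\|H\alpha\|$ and $\mathcal K^k(B,u)=\operatorname{span}\{u,\dots,B^{k-1}u\}$. The set $\mathcal P_k$ consists of the real polynomials $p$ of degree at most $k$ with $p(0)=1$. A *strict saddle* is a stationary point whose Hessian has a negative eigenvalue. A *null set* is a set of Lebesgue measure zero.

## 2. Anderson Acceleration with Restarting and a Sign Test

**Assumption 2.1.**

- (A.1) $f$ is real analytic on $\mathbb R^n$ and $\sup_x\|\nabla^2f(x)\|<L$.
- (A.2) The sublevel sets of $f$ are bounded.

The next condition is used only for the case $\omega=0$.

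- (A.3) $\nabla f=F/\chi$, where $F$ and $\chi$ are entire on $\mathbb C^n$ and $\chi$ has no zero in $\mathbb R^n$. Moreover, at some stationary point, $\nabla^2f$ has at least $m+1$ distinct positive eigenvalues.

Both test problems of [14], the regularized Student's $t$ loss and sigmoid least squares, satisfy (A.1), (A.2), and the first part of (A.3) when $L$ exceeds their Lipschitz constants.

Fix $m\ge1$, $\omega\ge0$, and $\gamma\in[0,\frac1{2L})$. Fix also nonincreasing tolerances $\tau_j\in(0,\frac12]$ with
$$\tau_j\to0\qquad\text{and}\qquad j^a\tau_j\to\infty\quad\text{for every }a>0.\tag{2.1}$$
One example is $\tau_j=10^{-8}/\log(j+3)$.

**Algorithm 2.1 (AA-R with a sign test).** Choose $z^0\in\mathbb R^n$. For $j=0,1,\dots$:

1. Set $x^0=z^j$ and $x^1=g(x^0)$.
2. For $k=1,\dots,m$, compute (1.1)–(1.2), checking in this order:
   - (T.1) $\sigma_{\min}(H_k)>\tau_j\|h^0\|$;
   - (T.2) $\alpha_k^k>\tau_j$;
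   - (T.3) $f(x^{k+1})\le f(x^k)-\gamma\|\nabla f(x^k)\|^2$.
3. At the first failed test, end the cycle with $z^{j+1}=x^k$. If no test fails, set $z^{j+1}=x^{m+1}$.

Restarts on poor conditioning and descent tests are familiar [4, 14, 15]. The new test (T.2) only reads a number that has already been computed.

The *depth* $d_j$ is the number of accepted AA steps in cycle $j$, so $z^{j+1}=\Phi_{d_j}(z^j)$. We call $\{z^j\}$ a *run* and put
$$r^j:=h(z^j),\qquad s_j:=\|r^j\|.$$
The *$K$-run from $z$* is the sequence $\{\tilde z^j\}_{j\ge K}$ obtained by starting cycle $K$ at $z$. In all proofs we replace $(f,\gamma)$ by $(f/L,L\gamma)$, so that $L=1$ and $\gamma<\frac12$.

## 3. Convergence and Saddle Avoidance

Assumption 2.1 holds throughout this section.

### 3.1. Convergence of the Iterates

We first adapt the standard Łojasiewicz argument [1] to steps that may be much longer than the gradient.

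**Proposition 3.1.** *There is $N_0=N_0(m)$ such that the accepted iterates of cycle $j$ satisfy*
$$\|x^k-z^j\|\le\tau_j^{-N_0}s_j.\tag{3.1}$$
*Every run converges to a stationary point $x^\star$, and $\|z^j-x^\star\|=O(j^{-a})$ for some $a>0$.*

*Proof.* Test (T.1) gives $\|\alpha^k\|\le1/\tau_j$, and (1.1) gives $\|\hat h^k\|\le s_j$. Thus $\|x^{k+1}-x^0\|\le\|X_k\|/\tau_j+s_j$, and (3.1) follows by induction.

The initial gradient step and (T.3) yield $f(z^{j+1})\le f(z^j)-\frac12s_j^2$. Hence the run is bounded and $s_j\to0$. Put $\phi_j=f(z^j)-\lim_if(z^i)$. If some $\phi_j$ vanishes, the run is eventually constant.

Otherwise, apply the Łojasiewicz gradient inequality on a finite cover of the set of accumulation points. It gives $\theta\in(\frac12,1)$ and $C$ with $\phi_j^\theta\le Cs_j$ for large $j$. Concavity of $t^{1-\theta}$ and convexity of $t^{1-2\theta}$ then give, for some $c>0$,
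$$\phi_j^{1-\theta}-\phi_{j+1}^{1-\theta}\ge cs_j,\qquad \phi_{j+1}^{1-2\theta}-\phi_j^{1-2\theta}\ge c.$$
Therefore $\sum_{i\ge j}s_i=O(j^{-2a})$ for some $a>0$. Since $\tau_i^{-N_0}=O(i^a)$, summing (3.1) over dyadic blocks gives $\sum_{i\ge j}\|z^{i+1}-z^i\|=O(j^{-a})$. ∎

### 3.2. Almost Sure Convergence to Second-Order Points

We now state the main result.

**Theorem 3.2.** *There is a countable set $W\subset[0,\infty)$, depending only on $f$, $L$, and $m$, with the following property. If $\omega\notin W$, then for almost every $z^0\in\mathbb R^n$, Algorithm 2.1 converges to a point $x^\star$ with*
$$\nabla f(x^\star)=0\qquad\text{and}\qquad\nabla^2f(x^\star)\succeq0.$$
*Under (A.3), one can take $0\notin W$. For $m=1$, these statements remain true if (T.2) is omitted.*

The second result shows that the tests preserve local acceleration. Let $T_m$ be the Chebyshev polynomial of degree $m$.

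**Theorem 3.3.** *Let $\omega\ge0$. Suppose a run with $s_j>0$ for all $j$ converges to $x^\star$, where $\nabla^2f(x^\star)\succ0$. Put $\kappa=L/\lambda_{\min}(\nabla^2f(x^\star))$. Then only finitely many cycles are ended by (T.2) or (T.3), and*
$$\limsup_{j\to\infty}\frac{s_{j+1}}{s_j}\le\frac{1-1/\kappa}{T_m\big(\frac{\kappa+1}{\kappa-1}\big)}.$$
*Moreover, either $s_{j+1}/s_j\to0$, or eventually no test fails and the matrices $X_k$ have uniformly bounded condition numbers.*

In particular, let all stationary points of $f$ be nondegenerate and let $\omega\notin W$. Then almost every run converges to a local minimizer, at the Chebyshev rate or faster.

The proof has three parts. Section 3.3 compares one cycle with MINRES on a quadratic model and computes its Jacobian. Section 3.4 shows that every run ends in one of three regimes: plain gradient descent, linear convergence with two-periodic behavior, or superlinear convergence. Sections 3.5 and 3.6 show that, in the last two regimes, a run converging to a strict saddle must meet a fixed null set.

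### 3.3. Connecting AA-R and MINRES

Let $B$ be symmetric with $\|B\|<1$, and put $M=I-B$. Let $E_-,E_0,E_+$ be the negative, null, and positive spectral subspaces of $B$, with orthogonal projectors $\Pi_-,\Pi_0,\Pi_+$. Choose $\mu\in(0,1)$ no larger than the modulus of any nonzero eigenvalue of $B$.

The *model cycle of $u\ne0$* is the iteration (1.1)–(1.2), with $\omega=0$ and $x^0=0$, for
$$\varphi(x)=\tfrac12\langle x,Bx\rangle-\langle u,x\rangle,\qquad h(x)=u-Bx.$$
We call $u$ *$d$-regular* if $H_1,\dots,H_d$ have full column rank in this cycle. This is an open condition. We abbreviate $\mathcal K^k=\mathcal K^k(B,u)$.

**Lemma 3.4.** *Let $u$ be $d$-regular. The model cycle has the following properties.*

(i) *For $k\le d$, the range of $X_k$ is $\mathcal K^k$ and $\hat h^k=p_k^u(B)u$, where $p_k^u$ is the unique minimizer of $\|p(B)u\|$ over $\mathcal P_k$. Moreover, $\hat h^k\perp B\mathcal K^k$, $x^{k+1}=g(\hat x^k)$, and $h^{k+1}=M\hat h^k$.*

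(ii) *If $\alpha_k^k>0$ for $1\le k\le d$, then all roots of $p_d^u$ are real and positive. In particular, $p_d^u\ge1$ on $(-\infty,0]$.*

(iii) *If $u\in E_+$, then the roots of $p_d^u$ lie in $[\mu,1]$, and for $1\le k\le d$,*
$$\alpha_k^k\ge1,\qquad \varphi(x^{k+1})\le\varphi(x^k)-\tfrac12\|h^k\|^2,\qquad\|h^k\|\ge(1-\|B\|)\,\sigma_{\min}(H_k).$$

*Furthermore, every $u\in E_+$ with $\min_{p\in\mathcal P_d}\|p(B)u\|>0$ is $(d+1)$-regular.*

*Proof.* (i) Suppose the range of $X_k$ is contained in $\mathcal K^k$. Since $H_k=-BX_k$ has rank $k$, the two spaces coincide. Thus $\hat x^k$ minimizes $\|u-Bx\|$ over $\mathcal K^k$, and $x^{k+1}=g(\hat x^k)\in\mathcal K^{k+1}$. The claims follow by induction.

(ii) We have $\hat x^k-\hat x^{k-1}\in\alpha_k^k\hat h^{k-1}+\mathcal K^{k-1}$. Apply $B$, take the inner product with $\hat h^{k-1}$, and use the orthogonality in (i). This gives
$$\alpha_k^k\,\langle\hat h^{k-1},B\hat h^{k-1}\rangle=\|\hat h^{k-1}-\hat h^k\|^2=\|\hat h^{k-1}\|^2-\|\hat h^k\|^2.\tag{3.2}$$
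If $\alpha_k^k>0$, then $\hat h^k\ne\hat h^{k-1}$ because $H_k$ is injective. Hence $\langle\hat h^{k-1},B\hat h^{k-1}\rangle>0$. The vectors $\hat h^0,\dots,\hat h^{d-1}$ are $B$-orthogonal, so they form a basis of $\mathcal K^d$ and $B$ is positive definite on this space.

Let $\theta\in\mathbb C$ be a root of $p_d^u$. Factoring it out gives $\hat h^d=v-Bv/\theta$ with $v\ne0$ in the complexification of $\mathcal K^d$. Since $\hat h^d\perp Bv$,
$$\theta=\|Bv\|^2/(v^*Bv)>0.\tag{3.3}$$

(iii) The vector $\hat h^{k-1}=x^k-\hat x^{k-1}$ is the image under $X_k$ of a vector with last entry one. Hence $\|\hat h^{k-1}\|\ge\sigma_{\min}(X_k)\ge\sigma_{\min}(H_k)>0$, which proves the third inequality.

Minimality gives $\|\hat h^k\|\le\|M\hat h^{k-1}\|$. Since $B^2\preceq B$ on $E_+$, the right side of (3.2) is at least $\langle\hat h^{k-1},B\hat h^{k-1}\rangle$. Thus $\alpha_k^k\ge1$, and (3.3) places the roots in $[\mu,1]$.

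For the second inequality we use [14, Corollary 3.16]. It states that, for a positive definite matrix of norm at most one, the minimal residual iterates satisfy $\varphi(g(\hat x^k))\le\varphi(g(g(\hat x^{k-1})))$. Applied on $E_+$, it gives
$$\varphi(x^{k+1})\le\varphi(g(x^k))\le\varphi(x^k)-\tfrac12\|h^k\|^2.$$

Finally, let $u\in E_+$ be $k$-regular with $\hat h^k\ne0$. Since $\hat h^k\perp B\mathcal K^k$ and $\langle\hat h^k,B\hat h^k\rangle\ne0$, we have $x^{k+1}\notin\mathcal K^k$. As $B$ is injective on $E_+$, the vector $u$ is $(k+1)$-regular. Induction proves the last claim. ∎

The Jacobian of a model cycle is a product of two polynomials in $B$ and a reflection.

**Lemma 3.5.** *Let $u$ be $d$-regular. Let $Q$ be the projector onto $\mathcal K^d$ with kernel $(B^2\mathcal K^d)^\perp$. The Jacobian of the model map $\Phi_d$ at $0$ is*
$$J_d(u)=M(I-2Q)\,p_d^u(B).\tag{3.4}$$
*For $u\in E_+$, we have $\|J_d(u)\|\le2\mu^{-1}(1+\mu^{-1})^d$.*

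*Proof.* The projector is $Q=X_d(X_d^\top B^2X_d)^{-1}X_d^\top B^2$, with $Q=0$ if $d=0$. Start the cycle at $x$ near $0$ and write $p_d^{h(x)}(\lambda)=1-\lambda\pi_x(\lambda)$. Then $\hat x^d=x+\pi_x(B)h(x)$. Its derivative at $0$ in the direction $v$ is $p_d^u(B)v+w$, where $w\in\mathcal K^d$ comes from differentiating $\pi_x$.

Differentiate the identities $\langle p_d^{h(x)}(B)h(x),B^ih(x)\rangle=0$ for $1\le i\le d$. This gives
$$B\big(w+2p_d^u(B)v\big)\perp B\mathcal K^d,$$
so $w=-2Qp_d^u(B)v$. The final gradient step contributes the factor $M$.

For $u\in E_+$, the map $I-2Q$ preserves the norm $\|B\cdot\|$ on $E_+$ and is the identity on $E_+^\perp$. Its norm is therefore at most $1/\mu$. Lemma 3.4(iii) bounds $p_d^u(B)$. ∎

The next lemma transfers these facts to $f$. It is proved in Appendix A.

**Lemma 3.6.** *Let $x^\star$ be stationary and $B=\nabla^2f(x^\star)$. There is $N$ with the following property. Let $\tau\in(0,\frac12]$, $0\le d\le m$, $z\in\mathbb R^n$, $s>0$, and $\|u\|=1$ satisfy*
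$$\varepsilon:=\|z-x^\star\|+s+\|h(z)/s-u\|\le\tau^N.$$
*If $d\ge1$, assume also that $\sigma_{\min}(H_d)\ge\tau s$ in the cycle started at $z$, or that $\sigma_{\min}(H_d)\ge\tau$ in the model cycle of $u$. Then $z\in\Omega_d$ and $u$ is $d$-regular. The quantities*
$$\alpha^k\ \ (k\le d),\qquad\frac{x^k-z}{s},\ \ \frac{h^k}{s},\ \ \frac{f(x^k)-f(z)}{s^2}\ \ (k\le d+1),\qquad D\Phi_d(z)$$
*differ from their model counterparts by at most $\tau^{-N}\varepsilon$.*

On a compact set of $d$-regular unit vectors, $\tau$ can be fixed. The errors are then $O(\varepsilon)$ uniformly.

### 3.4. Connecting Consecutive Cycles

Fix a run with limit $x^\star$ and let $B=\nabla^2f(x^\star)$. The symbol $\mathcal E_j$ denotes any quantity whose norm is, for some $N$ and all large $j$, at most
$$\sup_{i\ge j}\tau_i^{-N}\|z^i-x^\star\|.\tag{3.5}$$
We have $s_j=\mathcal E_j$, and multiplying by a fixed power of $1/\tau_j$ preserves this class. By Proposition 3.1 and (2.1), $\mathcal E_j=O(j^{-a})$ for some $a>0$. Thus $\mathcal E_j$ is eventually smaller than every fixed power of $\tau_j$.

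A run is in the *gradient regime* if $d_j=0$ for all large $j$. The following lemma is the only place where the sign test is needed.

**Lemma 3.7.** *A run that is not in the gradient regime satisfies*
$$s_j>0\ \text{ for all }j\qquad\text{and}\qquad(I-\Pi_+)r^j=\mathcal E_js_j.\tag{3.6}$$
*For $m=1$, this also holds if (T.2) is omitted.*

*Proof.* If some $s_j$ vanishes, all later depths are zero. So $s_j>0$ for all $j$. Apply Lemma 3.6 with $z=z^j$, $s=s_j$, $u=r^j/s_j$, $\tau=\tau_j$, and $d=d_j$. By (T.2), the model coefficients $\alpha_k^k$ are positive for large $j$. Lemma 3.4 provides a polynomial $p$ with
$$r^{j+1}=Mp(B)r^j+\mathcal E_js_j,\qquad\|p(B)r^j\|\le s_j,\qquad p(0)=1,\qquad p\ge1\text{ on }(-\infty,0].\tag{3.7}$$

For $m=1$, we obtain (3.7) without (T.2) as follows. Let $d_j=1$ and $\nu_i=\langle u,B^iu\rangle$. The model coefficient is $\alpha=\nu_1/\nu_2$, and
$$\varphi(x^2)-\varphi(x^1)=-\tfrac\alpha2\big(2-2\nu_1+2\nu_2-\nu_1^2/\nu_2-\nu_1\nu_3/\nu_2\big).$$
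If $\alpha<0$, the bracket is at least one, because $\nu_1<0$, $\nu_1^2\le\nu_2$, and $|\nu_3|\le\nu_2$. Test (T.3) then forces $\alpha=\mathcal E_j$, and (3.7) holds with $p=1$. If $\alpha\ge0$, it holds with $p(\lambda)=1-\alpha\lambda$.

Let $a_j,b_j,c_j$ be the norms of $\Pi_-r^j,\Pi_0r^j,\Pi_+r^j$. The matrix $p(B)$ does not shrink the first two components and does not enlarge $r^j$. Hence it does not enlarge the third component. For a nonincreasing sequence $\epsilon_j$ of the form (3.5), we obtain
$$a_{j+1}\ge(1+\mu)a_j-\epsilon_js_j,\qquad|b_{j+1}-b_j|\le\epsilon_js_j,\qquad c_{j+1}\le(1-\mu)c_j+\epsilon_js_j.$$

We use the following observation twice. Let $\beta>\beta'>0$, and suppose nonnegative sequences satisfy
$$A_{j+1}\ge\beta A_j-2\epsilon_j(A_j+C_j),\qquad C_{j+1}\le\beta'C_j+2\epsilon_j(A_j+C_j).$$
Put $R=8/(\beta-\beta')$ and $\bar\beta=(\beta+\beta')/2$, and fix $\theta\in(\beta'/\bar\beta,1)$. If $j$ is large and $A_j>R\epsilon_jC_j$, then
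$$A_{j+1}\ge\bar\beta A_j,\qquad C_{j+1}/A_{j+1}\le\theta\,C_j/A_j+2\epsilon_j/\bar\beta.\tag{3.8}$$
It follows that $\epsilon_{j+1}C_{j+1}/A_{j+1}\le\theta/R+2\epsilon_j^2/\bar\beta<1/R$, so the hypothesis persists. Thus either $A_j\le R\epsilon_jC_j$ for all large $j$, or (3.8) holds for all large $j$.

First take $A_j=a_j$, $C_j=b_j+c_j$, $\beta=1+\mu$, and $\beta'=1$. Here (3.8) would contradict $s_j\to0$. Hence $a_j=\mathcal E_js_j$, and eventually $s_j\le2(b_j+c_j)$.

Next take $A_j=b_j$, $C_j=c_j$, $\beta=1$, and $\beta'=1-\mu$. The first alternative gives (3.6). In the second, $c_j/b_j=O(j^{-a})$ for some $a>0$. Lemma 3.6 with $d=0$ then yields
$$\|H_1\|\le\|Br^j\|+\mathcal E_js_j\le a_j+c_j+\mathcal E_js_j=o(\tau_js_j).$$
So (T.1) eventually always fails at $k=1$, and the run is in the gradient regime. ∎

Under (3.6), we define for large $j$
$$v^j=\Pi_+r^j,\qquad u^j=v^j/\|v^j\|,\qquad q_j=p_{d_j}^{u^j}.$$
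Since $r^j/s_j=u^j+\mathcal E_j$, Lemma 3.6 shows that $u^j$ is $d_j$-regular and
$$r^{j+1}/s_j=Mq_j(B)u^j+\mathcal E_j.\tag{3.9}$$
In particular, $s_{j+1}\le(1-\mu+o(1))s_j$. By (3.1), the distances $\|z^j-x^\star\|$ and all sequences $\mathcal E_j$ then decay geometrically. The polynomials $q_j$ are bounded by Lemma 3.4(iii).

**Proposition 3.8.** *Suppose (3.6) holds. Then only finitely many cycles are ended by (T.2) or (T.3), and one of the following occurs.*

- ***Superlinear regime:*** *$s_{j+1}/s_j\to0$.*
- ***Linear regime:*** *$d_j=m$ for all large $j$, and $r^{j+2}=\rho^2r^j+o(s_j)$ for some $\rho\in(0,1)$. All accumulation points of $\{u^j\}$ are $m$-regular, and both $\{q_{2j}\}$ and $\{q_{2j+1}\}$ converge.*

*Proof.* **Step 1: the tests.** Suppose (T.1) passes at step $k$ of a late cycle $j$. Lemmas 3.6 and 3.4(iii) give $\alpha_k^k\ge1-\mathcal E_j$ and
$$\frac{f(x^{k+1})-f(x^k)+\gamma\|h^k\|^2}{s_j^2}\le-\Big(\frac12-\gamma\Big)(1-\|B\|)^2\frac{\tau_j^2}{4}+\mathcal E_j<0.$$
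Thus (T.2) and (T.3) pass.

**Step 2: short cycles.** We claim that $s_{j+1}/s_j\to0$ along the indices with $d_j<m$. Otherwise, (3.9) gives a subsequence on which $d_j=d<m$, $u^j\to u$, and $\|p(B)u^j\|\ge c>0$ for all $p\in\mathcal P_d$. The limit $u$ is $(d+1)$-regular by Lemma 3.4. By continuity and Lemma 3.6, $\sigma_{\min}(H_{d+1})/s_j$ is bounded away from zero along the subsequence. Since $\tau_j\to0$, all three tests pass at step $d+1$. This is a contradiction.

**Step 3: two-periodicity.** Put $y^j=M^{-1}v^j$ and $\rho_j=\|y^{j+1}\|/\|y^j\|$. The norms $\|y^j\|$ and $s_j$ are comparable, $\rho_j$ is bounded, and
$$y^{j+1}=q_j(B)v^j+\mathcal E_j\|y^j\|.$$
If $d_j=m$, then $(q_{j+1}-q_j)(B)v^j$ lies in $B\mathcal K^m(B,v^j)$, whatever the next depth is. It is therefore orthogonal to $q_j(B)v^j$. Hence
$$\langle y^{j+2},y^j\rangle=\langle y^{j+1},q_{j+1}(B)v^j\rangle+\mathcal E_j\|y^j\|^2=\|y^{j+1}\|^2+\mathcal E_j\|y^j\|^2.$$
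With $\psi_j$ the angle between $y^{j+2}$ and $y^j$, this reads
$$\rho_{j+1}\cos\psi_j=\rho_j+\mathcal E_j/\rho_j.\tag{3.10}$$

Assume the run is not superlinear, and choose $\bar\rho>0$ with $\limsup\rho_j>2\bar\rho$. By Step 2, for large $j$ the inequality $\rho_j\ge\bar\rho$ implies $d_j=m$. Choose a large $K$ such that $\rho_K\ge2\bar\rho$ and the bounds on $\mathcal E_j$ in (3.10), for $j\ge K$, sum to less than $\bar\rho^2$. Induction gives $\rho_j\ge\bar\rho$ and $d_j=m$ for all $j\ge K$.

Now $\rho_j$ is nondecreasing up to summable errors, so $\rho_j\to\rho>0$. Summing (3.10) gives $\sum_j(1-\cos\psi_j)<\infty$. Therefore
$$\sum_j\|u^{j+2}-u^j\|^2<\infty\tag{3.11}$$
and $r^{j+2}=\rho^2r^j+o(s_j)$. The geometric decay of $s_j$ gives $\rho<1$. By (3.9), $\|q_j(B)u^j\|$ is bounded away from zero. Lemma 3.4 then shows that every accumulation point of $\{u^j\}$ is $m$-regular.

**Step 4: the polynomials.** For $1\le i\le m$, let $A=B^iq_j(B)$. Then $\langle u^j,Au^j\rangle=0$. Applying (3.9) twice gives
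$$\langle v^{j+2},Av^j\rangle=\langle q_{j+1}(B)v^{j+1},B^iv^{j+1}\rangle+\mathcal E_js_j^2=\mathcal E_js_j^2.$$
Since also $q_{j+2}(B)u^{j+2}\perp B^iu^{j+2}$, we obtain
$$\big\langle(q_j-q_{j+2})(B)u^{j+2},B^iu^{j+2}\big\rangle=\big\langle u^{j+2}-u^j,A(u^{j+2}-u^j)\big\rangle+\mathcal E_j.$$
The Gram matrices of $Bu^j,\dots,B^mu^j$ are uniformly positive definite for large $j$, and $q_j-q_{j+2}$ has no constant term. Its coefficients are thus $O(\|u^{j+2}-u^j\|^2)+\mathcal E_j$. They are summable by (3.11). ∎

### 3.5. The Linear Regime

**Proposition 3.9.** *There is a null set $\mathcal N_1$ that is met by every run that converges to a strict saddle in the linear regime.*

*Proof.* For $K,\ell\in\mathbb N$ and rational $\eta>0$, let $\mathcal S(K,\ell,\eta)$ be the set of points whose $K$-run satisfies, for all $j\ge K$,
$$\tilde d_j=m\qquad\text{and}\qquad\|\tilde r^{j+2\ell}-t_j\tilde r^j\|\le\eta\|\tilde r^j\|\ \text{ for some }t_j\in[0,1].\tag{3.12}$$
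Call a point $z$ of a set $\mathcal S$ *exposed* if there is a nonempty open cone $\mathcal C$ such that $z+\mathcal C$ is disjoint from $\mathcal S$ near $z$. Such a point belongs to the closure of $\mathcal S$ but is not a density point of that closure. By the Lebesgue density theorem, the exposed points of any set form a null set.

Let $\mathcal N_1$ consist of the exposed points of the countably many sets $\mathcal S(K,\ell,\eta)$. Fix a run as in the statement. For any $\ell$ and $\eta$, we have $z^K\in\mathcal S(K,\ell,\eta)$ for large $K$. We show that $z^K$ is exposed for a suitable choice.

**Step 1: the limiting Jacobians.** Put
$$T=M\lim_jq_{2j}(B),\qquad T'=M\lim_jq_{2j+1}(B),\qquad Y=T'T,\qquad E_\rho=\ker(Y-\rho^2I).$$
The symmetric matrix $Y$ is a polynomial in $B$. It equals $I$ on $E_0$, and $Y\succeq(1+\mu)^2I$ on $E_-$. Let $E_{\rm u}$ be the sum of its eigenspaces with eigenvalue of modulus greater than one, and let $E_{\rm c}=E_{\rm u}^\perp$. Then
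$$\{0\}\ne E_-\subset E_{\rm u},\qquad E_0\oplus E_\rho\subset E_{\rm c}.$$
Denote the orthogonal projectors onto $E_{\rm u}$ and $E_{\rm c}$ by $\Pi_{\rm u}$ and $\Pi_{\rm c}$.

Let $u$ be an accumulation point of $\{u^{2j}\}$. By (3.9) and Proposition 3.8, $u\in E_\rho$, and $u'=Tu/\|Tu\|$ is an accumulation point of $\{u^{2j+1}\}$. Let $Q,Q'$ be the projectors of Lemma 3.5 for $u,u'$ with $d=m$. Both map into $E_\rho$ and vanish on $E_\rho^\perp$. Thus $J_m(u')J_m(u)=Y$ on $E_\rho^\perp$.

On $E_\rho$ we have $T'=\rho^2T^{-1}$, so
$$M^{-1}J_m(u')J_m(u)M=\rho^2(I-2Q')(I-2Q''),\qquad Q'':=T^{-1}QT.$$
The projectors $Q'$ and $Q''$ have the same kernel in $E_\rho$, namely the orthogonal complement of $B^2T\mathcal K^m(B,u)$. Hence $Q'Q''=Q'$ and $Q''Q'=Q''$. It follows that
$$(I-2Q')(I-2Q'')=I+2(Q'-Q''),\qquad(Q'-Q'')^2=0.$$
The matrix $A(u):=(J_m(u')J_m(u))^\ell$ therefore has norm $O(\ell\rho^{2\ell})$ on $E_\rho$, uniformly in $u$. It equals $Y^\ell$ on $E_\rho^\perp$. We can thus fix $\ell$ such that every $A(u)$ leaves $E_{\rm u}$ and $E_{\rm c}$ invariant, with
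$$\|A(u)v\|\ge4\|v\|\ \text{ on }E_{\rm u},\qquad\|A(u)v\|\le\|v\|\ \text{ on }E_{\rm c}.$$

**Step 2: an invariant cone.** For even $j$, let $A_j=A(u)$, where $u$ is an accumulation point of the even directions nearest to $u^j$. If $\|z-z^j\|\le\delta s_j$, then $h(z)/s_j=u+O(\delta)+o(1)$.

The accumulation points form a compact set of $m$-regular vectors. We may therefore apply Lemma 3.6 with a fixed $\tau$ to $2\ell$ successive cycles, alternating between $u$ and $u'$. For a small fixed $\delta\in(0,1)$ and all large even $j$, this gives
$$\|D\Phi_m^{2\ell}(z)-A_j\|\le\tfrac12\qquad\text{whenever }\|z-z^j\|\le\delta s_j.$$

Let $\mathcal C=\{\Delta:\|\Pi_{\rm c}\Delta\|<\|\Pi_{\rm u}\Delta\|\}$. Consider a second run with all depths equal to $m$, and put $\Delta_j=\tilde z^j-z^j$. If $\Delta_j\in\mathcal C$ and $\|\Delta_j\|\le\delta s_j$, then $\|\Delta_{j+2\ell}-A_j\Delta_j\|\le\|\Pi_{\rm u}\Delta_j\|$. Consequently,
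$$\|\Pi_{\rm u}\Delta_{j+2\ell}\|\ge3\|\Pi_{\rm u}\Delta_j\|,\qquad\|\Pi_{\rm c}\Delta_{j+2\ell}\|\le2\|\Pi_{\rm u}\Delta_j\|,\qquad\Delta_{j+2\ell}\in\mathcal C.\tag{3.13}$$

**Step 3: separation contradicts (3.12).** Choose a rational $\eta\in(0,\mu\rho^{2\ell}\delta/24)$ and a large even $K$. Suppose $\tilde z^K\in\mathcal S(K,\ell,\eta)$, $\Delta_K\in\mathcal C$, and $\|\Delta_K\|\le\delta s_K$. By (3.13) and $s_j\to0$, there is a first $j\in\{K,K+2\ell,\dots\}$ with
$$\|\Delta_{j+2\ell}\|>\delta s_{j+2\ell}\ge\tfrac12\rho^{2\ell}\delta s_j.$$
At this index, $\|\Delta_j\|\le\delta s_j$, the relations (3.13) hold, and $\|\Delta_{j+2\ell}\|=O(s_j)$.

For $i\in\{j,j+2\ell\}$, Taylor's theorem gives $\tilde r^i=r^i-B\Delta_i+o(s_j)$. Also $\Pi_{\rm u}r^i=o(s_j)$, since the even directions accumulate in $E_\rho$. These errors are uniform in the second run. Project (3.12) onto $E_{\rm u}$ and use $\|\tilde r^j\|\le2s_j$ to obtain
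$$\|B\Pi_{\rm u}(\Delta_{j+2\ell}-t_j\Delta_j)\|\le(2\eta+o(1))s_j.$$
On the other hand, $E_{\rm u}\perp E_0$ and (3.13) show that the left side is at least
$$\tfrac{2\mu}3\|\Pi_{\rm u}\Delta_{j+2\ell}\|\ge\tfrac\mu3\|\Delta_{j+2\ell}\|\ge\tfrac\mu6\rho^{2\ell}\delta s_j>4\eta s_j.$$
This is impossible for large $K$. Hence $z^K$ is exposed. ∎

### 3.6. The Superlinear Regime

In this regime the depths may keep changing, and nearby runs may have different depths. We show that the convergence is fast enough to outweigh the number of possible depth sequences.

**Proposition 3.10.** *There is a null set $\mathcal N_2$ that is met by every run that converges to a strict saddle in the superlinear regime.*

*Proof.* **Step 1: the null set.** For $K\in\mathbb N$ and rational $\theta\in(0,\frac1{m+1})$, let $\mathcal S'(K,\theta)$ be the set of points whose $K$-run has a limit $\tilde x$ and satisfies
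$$\|\tilde z^j-\tilde x\|\le\theta^j,\qquad\|(I-\tilde\Pi_+)\tilde r^j\|\le\theta^j\|\tilde r^j\|\qquad(j\ge K).$$
Here $\tilde\Pi_+$ is the positive spectral projector of $\tilde B=\nabla^2f(\tilde x)$.

Let $\bar e$ range over a countable dense set of unit vectors, and let $\delta>0$ be rational. Define $\mathcal T(K,\theta,\bar e,\delta)$ as the set of $z\in\mathcal S'(K,\theta)$ with the following property. Whenever $K'>K$, $\tilde z\in\mathcal S'(K,\theta)$, $\|\tilde z-z\|\le\delta$, and the two $K$-runs have equal depths in cycles $K,\dots,K'-1$, we have
$$|\langle\bar e,\tilde z-z\rangle|\le\|(I-\bar e\bar e^\top)(\tilde z-z)\|+4\theta^{K'}.\tag{3.14}$$

Each such set is null. To see this, intersect it with a ball of diameter $\delta$ and split it, according to the depths before cycle $K'$, into at most $(m+1)^{K'}$ classes. By (3.14), the closure of each class meets every line parallel to $\bar e$ in a set of diameter at most $4\theta^{K'}$. By Fubini's theorem, the total outer measure is $O(((m+1)\theta)^{K'})$, which tends to zero. Let $\mathcal N_2$ be the union of all sets $\mathcal T(K,\theta,\bar e,\delta)$.

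**Step 2: linearization.** Fix a run as in the statement. By (3.1), $\|z^j-x^\star\|$ and every $\mathcal E_j$ decay faster than any geometric sequence. Let $e$ be a unit vector with $Be=\lambda e$ and $\lambda\le-\mu$.

By Lemma 3.5, there is $\Lambda>1$ such that the matrices $J_j:=J_{d_j}(u^j)$ satisfy
$$\|J_j\|\le\Lambda-1,\qquad e^\top J_j=(1-\lambda)q_j(\lambda)\,e^\top,\qquad(1-\lambda)q_j(\lambda)\ge1.$$
Put $\vartheta=1/(4\Lambda)$. For large $j$ with $d_j\ge1$, the model matrix $H_{d_j}$ has smallest singular value at least $\tau_j/2$. Lemma 3.6 and (2.1) thus give, for all large $j$,
$$\|D\Phi_{d_j}(z)-J_j\|\le(2\Lambda)^{-j}\qquad\text{whenever }\|z-z^j\|\le\vartheta^js_j.\tag{3.15}$$
Fix a positive rational $\theta<\min\{\vartheta/\Lambda,1/(m+1)\}$. For large $K$ we have $z^K\in\mathcal S'(K,\theta)$, and hence $s_j\le\theta^j$ for $j\ge K$.

**Step 3: comparing two runs.** Let $\tilde z^K\in\mathcal S'(K,\theta)$ have the same depths as $z^K$ before cycle $K'$. Put $\Delta_j=\tilde z^j-z^j$, and assume
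$$\|\Delta_K\|\le\vartheta^Ks_K,\qquad|\langle e,\Delta_K\rangle|\ge\tfrac12\|\Delta_K\|.$$
We claim that $\|\Delta_j\|\le\vartheta^js_j$ for $K\le j\le K'$, provided $K$ is large. The constants below do not depend on $K$, $K'$, or the second run.

Suppose the claim holds before an index $j\le K'$. By (3.15), $\|\Delta_i\|\le\Lambda^{i-K}\|\Delta_K\|$ for $K\le i\le j$, and
$$|\langle e,\Delta_j\rangle|\ge\Big(\frac12-\sum_{i\ge K}(2\Lambda)^{-i}\Lambda^{i-K}\Big)\|\Delta_K\|\ge\tfrac14\|\Delta_K\|\ge\tfrac14\Lambda^{-j}\|\Delta_j\|.\tag{3.16}$$
Also $\|\Delta_j\|\le\Lambda s_{j-1}=O(\theta^j)$. So $z^j$, $\tilde z^j$, and $\tilde x$ all lie within $O(\theta^j)$ of $x^\star$.

The identity $(\tilde B-\lambda I)\tilde\Pi_+e=\tilde\Pi_+(\tilde B-B)e$ gives $\|\tilde\Pi_+e\|\le\|\tilde B-B\|/\mu=O(\theta^j)$. Since $\|\tilde r^j\|\le s_j+\|\Delta_j\|$, the definition of $\mathcal S'$ yields
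$$|\langle e,r^j\rangle|+|\langle e,\tilde r^j\rangle|=O(\theta^j)(s_j+\|\Delta_j\|).$$
Moreover, $\tilde r^j-r^j=-B\Delta_j+O(\theta^j\|\Delta_j\|)$. Hence $|\langle e,\Delta_j\rangle|=O(\theta^j)(s_j+\|\Delta_j\|)$. Together with (3.16), this gives
$$\|\Delta_j\|\le C(\Lambda\theta)^j(s_j+\|\Delta_j\|).$$
Since $\Lambda\theta<\vartheta$, the claim follows at index $j$ if $K$ is large.

At $j=K'$, (3.16) now gives $\|\Delta_K\|\le4\|\Delta_{K'}\|\le4\theta^{K'}$. Choose $\bar e$ with $\|\bar e-e\|\le\frac15$ and a positive rational $\delta\le\vartheta^Ks_K$. If $|\langle\bar e,\Delta_K\rangle|>\|(I-\bar e\bar e^\top)\Delta_K\|$, then $|\langle e,\Delta_K\rangle|\ge\frac12\|\Delta_K\|$ and the bound just proved applies. Thus (3.14) holds in every case, and $z^K\in\mathcal T(K,\theta,\bar e,\delta)$. ∎

### 3.7. Proofs of Theorems 3.2 and 3.3

It remains to pull the null sets back to the initial point. As in [11], we need the preimages of null sets under each branch of the algorithm to be null.

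**Lemma 3.11.** *For $\omega$ outside a countable set $W$, we have $\det D\Phi_d\ne0$ almost everywhere on $\Omega_d$ for all $d\le m$. Under (A.3), this holds for $\omega=0$.*

*Proof.* The case $d=0$ follows from (A.1), so let $d\ge1$. The zero set of a nonzero analytic function on a connected open set is null. It therefore suffices to show that the determinant does not vanish identically on any component of $\Omega_d$.

For $\omega>0$, we have $\Omega_d=\{h\ne0\}$. With $t=1/\omega$,
$$\alpha^k=-t\,(tH_k^\top H_k+\|h^0\|^4I)^{-1}H_k^\top h^0.$$
Thus $\Phi_d$ is analytic in $(z,t)$ on $\{h\ne0\}\times[0,\infty)$, and it equals $g$ at $t=0$. Pick one point in each of the countably many components of $\{h\ne0\}$. At each such point, the determinant is analytic in $t$ and nonzero at $t=0$. It has only countably many zeros, which proves the first claim.

Now let $\omega=0$ and assume (A.3). Let $x^\star$ be the stationary point in (A.3), with Hessian $B$. For each positive eigenvalue $\lambda$, the function $u\mapsto p_d^u(\lambda)$ is rational on $E_+$. We show that it is not identically zero.

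Take $u\in E_+$ with nonzero components in exactly $d+1$ eigenspaces, including that of $\lambda$. If $p_d^u(\lambda)=0$, the relations $p_d^u(B)u\perp B\mathcal K^d$ form a nonsingular Vandermonde system for the values of $p_d^u$ at the other $d$ eigenvalues. Then $p_d^u$ has $d+1$ roots, which is impossible.

Hence some $d$-regular unit vector $u\in E_+$ makes $p_d^u(B)$ invertible. By (3.4), $J_d(u)$ is invertible. Apply Lemma 3.6 to $z_0=x^\star-sB^\dagger u$ with small $s>0$. It shows that $z_0\in\Omega_d$ and $\det D\Phi_d(z_0)\ne0$.

To reach the other components, run the formulas (1.1)–(1.2) on $\mathbb C^n$, using the normal equations with the ordinary transpose. Successively remove the zeros of the holomorphic functions $\chi(x^k(z))$ and $\det(H_k^\top H_k)$. No point of $\Omega_d$ is removed, so none of these functions vanishes identically. Removing the zero set of a nonzero holomorphic function preserves the connectedness of a domain. Thus $\det D\Phi_d$ extends holomorphically to a connected domain containing $\Omega_d$. It is nonzero at $z_0$, so it cannot vanish on a nonempty open subset of $\Omega_d$. ∎

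*Proof of Theorem 3.2.* Every run converges to a stationary point by Proposition 3.1. By [8], if $f$ is $C^2$ with $\sup\|\nabla^2f\|<1$, then the points from which the iteration $x\mapsto g(x)$ converges to a strict saddle form a null set $\mathcal N_0$. Every run that converges to a strict saddle in the gradient regime meets $\mathcal N_0$.

By Lemma 3.7 and Propositions 3.8–3.10, every run converging to a strict saddle therefore meets the null set $\mathcal N=\mathcal N_0\cup\mathcal N_1\cup\mathcal N_2$. Its initial point lies in
$$\bigcup_{K\ge0}\ \bigcup_{d_0,\dots,d_{K-1}}\Phi_{d_0}^{-1}\big(\cdots\Phi_{d_{K-1}}^{-1}(\mathcal N)\cdots\big).$$
For $\omega\notin W$, each $\Phi_d$ is a local diffeomorphism outside a null set, by Lemma 3.11. Its preimages of null sets are thus null, and so is this countable union.

The argument relied on the presence of (T.2) only in Lemma 3.7. This proves the statement for $m=1$ as well. ∎

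*Proof of Theorem 3.3.* Here $\Pi_+=I$, so (3.6) holds and Proposition 3.8 applies. Only the linear regime needs further argument. There $d_j=m$ eventually. The rate follows from (3.9), the bound $\|M\|\le1-1/\kappa$, and comparison of $q_j$ with the scaled Chebyshev polynomial on $[1/\kappa,1]$. The accumulation points of $\{u^j\}$ form a compact set of $m$-regular vectors. Lemma 3.6 therefore bounds the condition numbers of $X_k$. ∎

## 4. Function Value-Based Globalization Does Not Avoid Saddles

We now show that (T.2) cannot be omitted when $m\ge2$. The sign test checks the curvature along each residual. A descent test sees only a partial sum of the reciprocal curvatures, as identity (4.2) below shows.

**Theorem 4.1.** *Let $m\ge2$, $n\ge m+1$, and $\omega\ge0$. There is a nonsingular symmetric matrix $B$, with $\|B\|<L/3$ and exactly one negative eigenvalue, that has the following property.*

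*Let $f$ be any function satisfying (A.1), with $\nabla f(x^\star)=0$ and $\nabla^2f(x^\star)=B$. Then, from a nonempty open set of initial points, the iteration $z^{j+1}=\Phi_m(z^j)$ is well defined and converges linearly to $x^\star$. Moreover, there is $c>0$ such that every cycle satisfies*
$$\sigma_{\min}(H_k)\ge c\|h^0\|\qquad\text{and}\qquad f(x^{k+1})<f(g(x^k))\qquad(1\le k\le m).\tag{4.1}$$

Since $f(g(x))\le f(x)-\frac1{2L}\|\nabla f(x)\|^2$, these steps pass (T.3). They pass (T.1) if $\tau_0<c$. They also pass the acceptance test of [14, Algorithm 4.1] for every $\gamma\le\frac1{2L}$.

Coercive examples exist. In the quadratic $\frac12\langle x,Bx\rangle$, replace the negative term $-\frac12|\lambda|t^2$ by $|\lambda|(\frac12t^2+2\cos t-2)$.

*Proof.* **Step 1: a descent identity.** Let $B_0$ be symmetric and nonsingular. Let $\hat h^k$ be the minimal residual vectors of $u$ for $B_0$. They do not change when $B_0$ is scaled. Put
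$$c_k=\langle\hat h^k,B_0\hat h^k\rangle,\qquad\phi_k=\langle\hat h^k,B_0^{-1}\hat h^k\rangle,$$
and suppose $c_0,\dots,c_{m-1}\ne0$. As at the end of the proof of Lemma 3.4, $u$ is then $m$-regular for every small positive multiple of $B_0$. Also $\|\hat h^{k+1}\|<\|\hat h^k\|$ for $k<m$.

For $i\le k$ we have $\langle\hat h^i,\hat h^k\rangle=\|\hat h^k\|^2$. Expanding in the $B_0$-orthogonal basis $\hat h^0,\dots,\hat h^k$ of $\mathcal K^{k+1}$ therefore gives
$$B_0^{-1}(\hat h^k-\hat h^{k+1})=\big(\|\hat h^k\|^2-\|\hat h^{k+1}\|^2\big)\sum_{i=0}^k\frac{\hat h^i}{c_i}.$$
Taking the inner product with $\hat h^k+\hat h^{k+1}$ yields
$$\phi_k-\phi_{k+1}=\big(\|\hat h^k\|^4-\|\hat h^{k+1}\|^4\big)\sum_{i=0}^k\frac1{c_i}\qquad(k<m).\tag{4.2}$$

**Step 2: the matrix.** Index rows and columns by $0,\dots,m$, and let $S=\operatorname{diag}(1,-1,1,\dots,1)$. Let $G$ be symmetric and tridiagonal, with
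$$G_{ii}=1\ \ (i\ne1),\qquad G_{01}=G_{12}=2,\qquad G_{i,i+1}=\tfrac14\ \ (i\ge2).$$
Choose $G_{11}$ so large that $G\succ0$. Put $B_0=G^{1/2}SG^{1/2}$ and $v_i=G^{-1/2}e_i$, where $e_i$ are the coordinate vectors. Then
$$\langle v_i,B_0v_k\rangle=S_{ik},\qquad B_0v_k=S_{kk}\sum_iG_{ik}v_i.$$
Hence $\mathcal K^k(B_0,v_0)=\operatorname{span}\{v_0,\dots,v_{k-1}\}$. The matrix $B_0$ has a cyclic vector, so its $m+1$ eigenvalues are distinct. It is congruent to $S$, so exactly one of them is negative and none is zero.

For $u=v_0$, $B_0$-orthogonality gives $\hat h^k=t_kv_k$. Here $e_0-t_ke_k=G\xi$ for some $\xi$ supported on $\{0,\dots,k-1\}$. Let $G_{[k]}$ be the leading block of order $k$. Cramer's rule gives
$$|t_k|=G_{01}\cdots G_{k-1,k}/\det G_{[k]}.$$
Since $\det G_{[k+1]}\le G_{kk}\det G_{[k]}$, we have $|t_{k+1}/t_k|\ge G_{k,k+1}/G_{kk}$.

The only negative number among the $c_k=S_{kk}t_k^2$ is $c_1$, and $|c_1|\ge4c_0$. All partial sums in (4.2) are thus positive, so $\phi_0>\dots>\phi_m$.

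The final residual is a nonzero multiple of $v_m$. For $u=v_m$, the same computation runs through the indices in reverse order. The only negative number is now $c_{m-1}$, and
$$|c_{m-1}|\ge(G_{12}/G_{22})^2c_{m-2}=4c_{m-2}.$$
So again $\phi_0>\dots>\phi_m$.

For example, $m=2$ and $G_{11}=9$ give $(c_0,c_1)=(1,-4)$ and $(\phi_0,\phi_1,\phi_2)=(37,\,28,\,23.68)$ in both directions.

**Step 3: the model cycles.** Let $B=tB_0$ with small $t>0$, and let $\varphi^\star$ be the stationary value of the model. As $t\to0$, we have $M\to I$, and hence
$$2t\big(\varphi(x^{k+1})-\varphi^\star\big)\to\phi_k,\qquad2t\big(\varphi(g(x^k))-\varphi^\star\big)\to\phi_{k-1}.$$
For $u=v_0$, the next residual $u':=Mp_m^u(B)u$ tends to $t_mv_m$. So for small $t$, both $u$ and $u'$ are $m$-regular, and both model cycles satisfy $\varphi(x^{k+1})<\varphi(g(x^k))$ for $1\le k\le m$. In addition,
$$\theta(u):=\|p_m^u(B)u\|^2/\|M^{-1}u\|^2\in(0,1).$$
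Fix such a $t$ with $\|B\|<\frac13$. If $n>m+1$, enlarge $B$ by repeating a positive eigenvalue, and pad $v_0$ with zeros. These properties persist on a compact neighborhood $\mathcal U$ of $v_0/\|v_0\|$ in the unit sphere.

Let $u\in\mathcal U$. Since $B$ has $m+1$ distinct eigenvalues, the space $\mathcal K^{m+1}(B,u)$ is $B$-invariant. It contains $M^{-1}u$ and $p_m^{u'}(B)u'$. Both vectors are orthogonal to its $m$-dimensional subspace $B\mathcal K^m(B,u')$, so they are parallel. Their inner product is
$$\langle p_m^{u'}(B)u,p_m^u(B)u\rangle=\|p_m^u(B)u\|^2.$$
Thus two model cycles map the residual $u$ exactly to $\theta(u)u$.

**Step 4: the nonlinear iteration.** Since $B$ is nonsingular, $\|z-x^\star\|=O(\|h(z)\|)$ near $x^\star$. Let $z$ be near $x^\star$ with $h(z)=su$, $s>0$, and $u\in\mathcal U$. Apply Lemma 3.6 twice, with fixed $\tau$ and $\varepsilon=O(s)$. For small $s$, both cycles satisfy (4.1), and
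$$h(\Phi_m^2(z))=s\,\theta(u)u+O(s^2),\qquad\Phi_m^2(z)-x^\star=O(s).$$
Every two cycles thus shrink the residual by a uniform factor less than one and change its direction by $O(s)$. These changes sum to $O(s_0)$. If $z^0$ is close enough to $x^\star$ and $h(z^0)/s_0$ is close enough to $v_0/\|v_0\|$, the even directions remain in $\mathcal U$ and the run converges linearly. Such initial points contain a nonempty open set. ∎

## 5. Conclusion

A function value test does not protect restarted Anderson acceleration from saddle points once the memory is at least two. Testing the sign of the newest mixing coefficient, together with the usual conditioning and descent tests, restores the almost sure second-order convergence of gradient descent and keeps the accelerated local rate.

The results are asymptotic and assume exact arithmetic. They give no bound on escape times. The proof relies on the Krylov structure of a restarted cycle, so the corresponding question for sliding-window AA remains open.

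## Appendix A. Proof of Lemma 3.6

Write $A\lesssim A'$ if $A\le\tau^{-N'}A'$ for some $N'$ depending only on $f$, $x^\star$, $m$, and $\omega$. Since $\tau\le\frac12$, this notation absorbs constants. By (A.1), there is $C$ with $\|\nabla^2f(x)-B\|\le C\|x-x^\star\|$ for all $x$.

Put $F(\xi)=h(z+s\xi)/s$ and $F_0(\xi)=u-B\xi$. The scaled points $\xi^k=(x^k-z)/s$ form a cycle for the residual map $F$, started at $0$, with weight $\omega s^2$. This scaling does not change Jacobians with respect to the starting point. Both $F$ and $F_0$ are $1$-Lipschitz. For $\|\xi\|\lesssim1$, Taylor's theorem gives
$$\|DF(\xi)+B\|+\|F(\xi)-F_0(\xi)\|+\Big|\frac{f(z+s\xi)-f(z)}{s^2}-\varphi(\xi)\Big|\lesssim\varepsilon.\tag{A}$$

We prove by induction on $k\le d+1$ that both cycles are defined up to index $k$, that their iterates and the Jacobians of those iterates are $\lesssim1$, and that corresponding quantities differ by $\lesssim\varepsilon$. For $k\le1$, this follows from (A).

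Assume the assertion for some $k$ with $1\le k\le d$. The next step has the form
$$(\alpha^k,\xi^{k+1})=\Psi_k(w),\qquad w=\big(\xi^0,\dots,\xi^k,F(\xi^0),\dots,F(\xi^k),\omega s^2\big).$$
Here $\Psi_k$ is a fixed rational map whose denominator is the determinant of the normal equations of (1.1). The model step is $\Psi_k(w_0)$, where $w_0$ collects the model quantities and has last entry zero. The induction hypothesis and (A) give $\|w\|+\|w_0\|\lesssim1$ and $\|w-w_0\|\lesssim\varepsilon$.

Since $\sigma_{\min}(H_k)\ge\sigma_{\min}(H_d)$, the denominator is at least $\tau^{2m}$ at one of the points $w$ and $w_0$. If $N$ is large enough and $\varepsilon\le\tau^N$, it is at least $\frac12\tau^{2m}$ on the whole segment between them. Both steps are then defined, and $\Psi_k$ and its first two derivatives are $\lesssim1$ on this segment.

The mean value theorem shows that the values of $\Psi_k$, and those of $D\Psi_k$, at $w$ and $w_0$ differ by $\lesssim\varepsilon$. By the induction hypothesis and (A), the derivatives of $w$ and $w_0$ with respect to the starting point are $\lesssim1$ and differ by $\lesssim\varepsilon$. The chain rule completes the induction.

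The estimates for residuals and function values follow from (A). Only finitely many exponents occurred, and we take $N$ larger than all of them. ∎

## References

1. P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.
2. H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math., 11 (1959), pp. 1–16.
3. D. G. Anderson, *Iterative procedures for nonlinear integral equations*, J. ACM, 12 (1965), pp. 547–560.
4. M. Chupin, M.-S. Dupuy, G. Legendre, and E. Séré, *Convergence analysis of adaptive DIIS algorithms with application to electronic ground state calculations*, ESAIM Math. Model. Numer. Anal., 55 (2021), pp. 2785–2825.
5. M. J. Colbrook, G. Stepaniants, and A. Townsend, *A complete resolution of Forsythe's conjecture: Consequences for restarted Krylov methods and discrete dynamics*, arXiv:2609.04659 (2026).
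6. G. E. Forsythe, *On the asymptotic directions of the s-dimensional optimum gradient method*, Numer. Math., 11 (1968), pp. 57–76.
7. O. A. Krzysik, H. De Sterck, and A. Smith, *Asymptotic convergence of restarted Anderson acceleration for certain normal linear systems*, arXiv:2312.04776 (2023).
8. J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, *First-order methods almost always avoid strict saddle points*, Math. Program., 176 (2019), pp. 311–337.
9. Y. Liu and F. Roosta, *MINRES: From negative curvature detection to monotonicity properties*, SIAM J. Optim., 32 (2022); arXiv:2206.05732.
10. V. Mai and M. Johansson, *Anderson acceleration of proximal gradient methods*, in Int. Conf. Mach. Learn., 2020, pp. 6620–6629.
11. A.-A. Muşat and N. Boumal, *Gradient descent avoids strict saddles with a simple line-search method too*, arXiv:2507.13804 (2025).
12. A.-A. Muşat and N. Boumal, *A non-autonomous center-stable set theorem for saddle avoidance in optimization*, arXiv:2603.02782 (2026).
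13. M. O'Neill and S. J. Wright, *Behavior of accelerated gradient methods near critical points of nonconvex functions*, Math. Program., 176 (2019), pp. 403–427.
14. W. Ouyang, Y. Liu, and A. Milzarek, *Descent properties of an Anderson accelerated gradient method with restarting*, SIAM J. Optim., 34 (2024); arXiv:2206.01372.
15. Y. Peng, B. Deng, J. Zhang, F. Geng, W. Qin, and L. Liu, *Anderson acceleration for geometry optimization and physics simulation*, ACM Trans. Graph., 37 (2018), article 42.
16. S. Pollock and L. G. Rebholz, *Anderson acceleration for contractive and noncontractive operators*, IMA J. Numer. Anal., 41 (2021), pp. 2841–2872.
17. T. Quartz, J. Liu, and H. De Sterck, *On the global convergence of Anderson acceleration*, arXiv:2612.02735 (2026).
18. D. Scieur, A. d'Aspremont, and F. Bach, *Regularized nonlinear acceleration*, in Adv. Neural Inf. Process. Syst., 2016, pp. 712–720.
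19. A. Toth and C. T. Kelley, *Convergence analysis for Anderson acceleration*, SIAM J. Numer. Anal., 53 (2015), pp. 805–819.
20. E. Vecharynski and J. Langou, *The cycle-convergence of restarted GMRES for normal matrices is sublinear*, SIAM J. Sci. Comput., 32 (2010), pp. 186–196.
21. H. F. Walker and P. Ni, *Anderson acceleration for fixed-point iterations*, SIAM J. Numer. Anal., 49 (2011), pp. 1715–1735.
22. F. Wei, C. Bao, Y. Liu, and G. Yang, *Convergence analysis for restarted Anderson mixing and beyond*, arXiv:2307.02062 (2023).
23. H. Zeng, Y. Liu, W. Ouyang, and A. Milzarek, *A MINRES-based linesearch algorithm for nonconvex optimization with non-positive curvature detection*, arXiv:2601.01575 (2026).
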